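# The Cubic Cost of Sparse Three-way Association: A Reduction from the Planted Clique Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized liquid association analysis estimates a sparse three-way tensor with $s_1,s_2,s_3$ active variables in its three modes. Like other efficient methods for sparse tensors, it needs a squared signal-to-noise ratio of order $s_1s_2s_3$, up to logarithms. Exhaustive search needs only $s_1+s_2+s_3$. Existing reductions that explain this gap assume that a hypergraph problem is hard, which is itself an assumption about tensors. In this article, we derive the gap from the ordinary planted clique hypothesis for graphs. For Gaussian tensors of side $p$, we determine the polynomial-time threshold up to logarithmic factors whenever $s_1s_2s_3\max_l s_l=o(p/\log^2p)$. For equal sparsities, this range extends to about $p^{1/4}$. The same barrier follows for planted dense subhypergraphs, and for liquid association with bounded, jointly sub-Gaussian data. The reduction forms a weighted liquid association tensor whose observations are pairs of vertices. A variant derives the $p^{d/4}$ barrier for tensor principal component analysis of every order $d$ from the bipartite planted clique hypothesis.

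**Key Words:** Average-case reduction; Computational lower bound; Liquid association; Planted clique; Sparse tensor decomposition.

# 1 Introduction

## 1.1 Motivation and problem formulation

Liquid association (Li, 2002) measures how the association of two variables changes with a third. For vectors $X,Y,Z\in\mathbb R^p$, Li, Zeng and Zhang (2023) proposed the model

$$
\mathrm E(XY^\top\mid Z)=\Gamma_1 f(\Gamma_3^\top Z)\Gamma_2^\top, \tag{1}
$$

and fitted it by a sparse Tucker decomposition of $\Delta=\mathrm E(X\circ Y\circ Z)$. Let $s_l$ be the number of active variables in mode $l$, let $s=s_1s_2s_3$, and let $\lambda$ be the smallest nonzero singular value of the matricizations of $\Delta$. With $n$ observations, their proof bounds the subspace error by a multiple of $\{s\log p/(n\lambda^2)\}^{1/2}$. The sparse tensor SVD of Zhang and Han (2019) likewise requires a squared signal-to-noise ratio of at least $s\log p$.

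For fixed ranks, the number of parameters is only of order $s_1+s_2+s_3$. With twenty active variables per modality, the product is 8000 and the sum is 60. We ask whether any efficient method can avoid the product.

## 1.2 Related work

For two-way problems, such questions have been answered by reductions from the planted clique problem (Jerrum, 1992; Alon et al., 1998). Examples include sparse principal components (Berthet and Rigollet, 2013), submatrix detection (Ma and Wu, 2015), and sparse canonical correlation (Gao et al., 2017); see also Brennan et al. (2018). Embedding a matrix in a tensor transfers these results to three-way arrays. However, the resulting barrier is the product of only two sparsity levels.

Sharp reductions for tensors have used other assumptions. Zhang and Xia (2018) and Luo and Zhang (2022) assumed that planted cliques in *hypergraphs* are hard to detect, and Brennan and Bresler (2020) used a partitioned version of that assumption. Luo and Zhang (2020) posed the open problem of deriving hypergraph hardness from graph hardness. There are also lower bounds against restricted classes of algorithms, including low-degree polynomials for sparse tensors (Choo and d'Orsi, 2021), and statistical queries for sparse mixtures (Fan et al., 2018). To our knowledge, the cubic barrier for Gaussian tensors has not previously been derived from the ordinary planted clique hypothesis, in any range of sparsity.

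Three ingredients of our construction have precedents. Turning edges into Gaussian variables is due to Ma and Wu (2015). Applying a linear contraction and then adding noise to restore an identity covariance is part of the Bernoulli rotations of Brennan and Bresler (2020), whose contractions are chosen independently of the input. Tensors of products of edge signs were studied by Frieze and Kannan (2008) as a way to find cliques.

## 1.3 Proposal and contributions

We build the contraction from the input graph itself. This lets it carry the planted signal from one block of edges into a three-way array, although the reduction does not know where the clique is. We obtain three results.

First, a graph with order $N$ vertices can simulate nearly $N^2$ queries of the form "is this triple inside the clique?", each answered with *independent* Gaussian noise. This gives the cubic barrier for sparse tensors and for dense subhypergraphs. It answers the question of Luo and Zhang (2020) in the form needed for statistical lower bounds, for sparsity up to about $p^{1/4}$.

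Second, no polynomial-time method estimates liquid association directions at a signal level $n\lambda^2$ slightly below $s/\log p$, even for jointly sub-Gaussian data. So the product in Li, Zeng and Zhang (2023) cannot be removed.

Third, the bipartite planted clique hypothesis gives the conjectured barriers for all tensor orders, with sparsity up to $o(\sqrt p)$ or with dense signals.

Section 2 introduces the models, Section 3 presents the reduction, Section 4 states the theorems, and Section 5 discusses what remains open. The Supplementary Appendix contains all proofs.

# 2 Hypotheses and Models

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm{TV}$ for total variation distance, and $1_I$ for the indicator vector of a set $I$. Let $s_{\max}$ and $s_{\min}$ be the largest and smallest of the $s_l$.

Algorithms may be randomized and are given the problem parameters. As is customary, they may use real arithmetic and draw Gaussian variables; see Ma and Wu (2015) for discretization. The *risk* of a test is its type I error plus its worst-case type II error. We call a testing problem *hard* if every polynomial-time test has risk at least $1-o(1)$.

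## 2.1 Planted clique

Under the null hypothesis, each edge of a graph on $L$ vertices is present independently with probability $1/2$. Under the alternative, all edges within a uniformly random set of $\ell$ vertices are added.

**Hypothesis PC.** *This problem is hard whenever $\ell=o(\sqrt L)$.*

This is the standard form of the hypothesis (Brennan et al., 2018). Only Theorem 4 uses the following variant, stated by Brennan and Bresler (2020).

**Hypothesis BPC.** *Consider a random bipartite graph with edge probability $1/2$ and sides of polynomially related sizes $L_1,L_2$. Detecting a uniformly placed complete $\ell_1\times\ell_2$ subgraph is hard whenever $\ell_1=o(\sqrt{L_1})$ and $\ell_2=o(\sqrt{L_2})$.*

## 2.2 Sparse tensor model

Let $\mathcal I$ be the set of triples $I=(I_1,I_2,I_3)$ of subsets of $\{1,\dots,p\}$ with $s_l/2\le|I_l|\le s_l$. Let $\Xi\in\mathbb R^{p\times p\times p}$ have independent standard normal entries. We consider testing

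$$
T=\Xi\qquad\text{against}\qquad T=\theta\,1_{I_1}\circ1_{I_2}\circ1_{I_3}+\Xi,\quad I\in\mathcal I. \tag{2}
$$

The squared signal-to-noise ratio is of order $\theta^2s$. Two union bounds give benchmarks, for a large constant $C$:

- Scanning all of $\mathcal I$ succeeds when $\theta^2s\ge Cs_{\max}\log p$.
- Inspecting the largest entry, which takes polynomial time, succeeds when $\theta^2s\ge Cs\log p$.

## 2.3 Liquid association model

Let $X$ and $Z$ be uniform on $\{\pm1\}^p$, and let $\xi\sim N(0,\mathrm{Id})$, all independent. For $I\in\mathcal I$, define

$$
Y_j=\mathrm{sign}\Big\{\beta\,1(j\in I_2)\Big(\sum_{i\in I_1}X_i\Big)\Big(\sum_{i\in I_3}Z_i\Big)+\xi_j\Big\},\qquad \beta=\frac{\theta}{2\sqrt n}. \tag{3}
$$

Let $\mathbb P_I$ denote the law of $n$ independent copies of $(X,Y,Z)$, and let $\gamma_l=1_{I_l}/|I_l|^{1/2}$. We show below that (3) is an instance of (1) with $\Gamma_l=\gamma_l$.

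# 3 Reduction from Graphs to Tensors

The input graph has $3N$ vertices, split into fixed sets $O,A,B$ of size $N$. Under the alternative, it contains a planted clique $K$ of size $3k$. Set $W_{ia}=1$ if $i$ and $a$ are adjacent, and $W_{ia}=-1$ otherwise. Fix any family $\mathcal E$ of $M$ distinct three-element subsets of $O$. For $\alpha\in\mathcal E$ and $a\in A\cup B$, define

$$
x_\alpha(a)=\prod_{i\in\alpha}W_{ia}.
$$

Let $\mu=1/(6\sqrt{\log N})$. Let $P_+$ be the law $N(\mu,1)$ conditioned on $(-\infty,3\sqrt{\log N}]$, and let $P_-=2N(0,1)-P_+$. Lemma 1 shows that $P_-$ is a probability measure. Both laws can be drawn by rejection sampling.

---

**Algorithm 1** Reduction from a graph to a three-way array.

**Input:** The signs $W$ and the family $\mathcal E$.

**Step 1:** Independently for $a\in A$ and $b\in B$, draw $H_{ab}$ from $P_+$ if $W_{ab}=1$, and from $P_-$ otherwise. Regard $H$ as a vector in $\mathbb R^{N^2}$.

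**Step 2:** Form the $M\times N^2$ matrix $\Psi$ with entries
$$\Psi_{\alpha,(a,b)}=x_\alpha(a)\,x_\alpha(b)/N .$$
If $\|\Psi\|>2$, stop and return the symbol $\bot$.

**Step 3:** Draw an independent $\xi\sim N(0,\mathrm{Id}_M)$.

**Output:** $T=\tfrac12\Psi H+(\mathrm{Id}-\tfrac14\Psi\Psi^\top)^{1/2}\xi$.

---

We explain the design. A natural attempt is to treat each vertex $a$ as an observation, and to form the sample liquid association tensor $\sum_a x_\alpha(a)$. But each mode must contain more than $\sqrt N$ vertices of $O$ in order to meet the clique. The tensor then has more than $N^{3/2}$ entries and only $N$ observations, and its entries are far from independent.

Algorithm 1 instead treats each *pair* $(a,b)$ as an observation, with variables $W_{ia}W_{ib}$ and weight $H_{ab}$. There are now $N^2$ independent Gaussian weights, and the output is linear in them. Since $N^2$ exceeds $N^{3/2}$, there is room to make the noise exactly white.

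Under the alternative, the roughly $k^2$ pairs inside the clique contribute coherently to $T_\alpha$ when $\alpha\subseteq K$. They also add a random mean to every other entry. This unwanted mean can have a large norm, and the main step of the proof shows that it is nevertheless statistically invisible.

# 4 Theoretical Properties

We begin with the reduction, which needs no hardness hypothesis.

**Theorem 1.** *Suppose $k\to\infty$, $k\le\sqrt N$, and $M=o(N^2/\log^2N)$. Let*
$$\theta_0=\frac{k^2}{12N\sqrt{\log N}}.$$

*(a) Under the null hypothesis, Algorithm 1 returns $\bot$ with probability $o(1)$. Otherwise, its output has the law $N(0,\mathrm{Id}_M)$.*

*(b) Under the alternative, let $T^*_\alpha=\theta_0 1(\alpha\subseteq K)+\xi^*_\alpha$, where $\xi^*\sim N(0,\mathrm{Id}_M)$ is independent of $K$. Then, uniformly over measurable $E\subseteq\mathbb R^M$,*
$$\mathbb P(\text{the output belongs to }E)\le\mathbb P(T^*\in E)+o(1).$$

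Any test for the array $T^*$ therefore gives a test for the clique, by declaring a clique whenever $\bot$ is returned. The risk increases by only $o(1)$.

We next state three conditions, all as $p\to\infty$.

- (C1) $s_{\min}\to\infty$, and $s\,s_{\max}\log^2p=o(p)$.
- (C2) $\theta^2\log p\to0$.
- (C3) $\log n\asymp\log p$, $\;s\,s_{\max}\log^3n=o(\sqrt n)$, and $\theta^2s_{\min}/\log p\to\infty$.

**Theorem 2.** *Suppose Hypothesis PC and Conditions (C1) and (C2) hold.*

*(a) The testing problem (2) is hard.*

*(b) Suppose $s_1=s_2=s_3$. Consider a 3-uniform hypergraph on $p$ vertices with independent hyperedges of probability $1/2$. It is hard to detect a set of between $s_1/2$ and $s_1$ vertices inside which this probability is $1/2+\theta$.*

We make a few remarks. First, part (a) places the polynomial-time threshold for the squared signal-to-noise ratio between the orders $s/\log p$ and $s\log p$. The statistical threshold is at most of order $s_{\max}\log p$.

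Second, the hardness is average-case: after a random permutation, the supports are uniform given their sizes.

Third, one may prefer to assume Hypothesis PC only for $\ell\le L^{1/2-\delta}$, for every fixed $\delta>0$. Theorem 2 then still holds when $s_{\min}\to\infty$, $\theta\le p^{-\eta}$ and $s\,s_{\max}\le p^{1-\eta}$, for any fixed $\eta>0$.

We now return to liquid association.

**Theorem 3.** *Suppose Conditions (C1) to (C3) hold. Then, uniformly over $I\in\mathcal I$:*

*(a) The distribution (3) satisfies model (1) with $\Gamma_l=\gamma_l$. The vector $(X,Y,Z)$ is centered, and is sub-Gaussian with parameter $1+o(1)$ in every unit direction. Moreover, $\Delta=\lambda\,\gamma_1\circ\gamma_2\circ\gamma_3$, where*
$$n\lambda^2=\{1+o(1)\}\,\theta^2|I_1||I_2||I_3|/(2\pi).$$

*If Hypothesis PC also holds, then:*

*(b) For each mode $l$, each constant $c>0$, and every unit-vector estimator $\widehat\gamma_l$ computable in polynomial time,*
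$$\min_{I\in\mathcal I}\mathbb P_I\big(|\widehat\gamma_l^\top\gamma_l|\ge c\big)\to0.$$

For example, take $s_{\min}\ge\log^4p$ and $\theta=1/\log p$. Then $n\lambda^2\asymp s/\log^2p$, yet no efficient method attains a nonvanishing correlation with even one of the three directions. Condition (C3) allows $p$ to be an arbitrarily large fixed power of $n$.

In Theorem 3, $\lambda\to0$. Li, Zeng and Zhang (2023) state their results with $\lambda$ bounded below, and impose tail conditions only on individual coordinates. Under those assumptions, a direct adaptation of Berthet and Rigollet (2013) shows that their sample size is also necessary, up to the logarithm.

**Proposition 1.** *Suppose Hypothesis PC holds, $s_1=s_2=s_3\to\infty$, $s\le p\le s^{O(1)}$, and $n=o(s)$. Fix $C>0$. With $n$ observations, it is hard to test the uniform law on $\{\pm1\}^{3p}$ against the centered laws on that set that satisfy (1) with ranks one, supports in $\mathcal I$, and $\lambda\ge C$.*

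This simpler argument relies on rare outlying observations, and the fourth moment of $\gamma_1^\top X$ diverges in its construction. It does not reach Gaussian tensors or light-tailed data.

Finally, we remove the restrictions on order and sparsity, at the price of the bipartite hypothesis.

**Theorem 4.** *Suppose Hypothesis BPC holds, and fix $d\ge3$. In an order-$d$ tensor of side $p$ with independent standard normal noise, it is hard to detect either of the following signals.*

*(a) A signal $\theta'1_{I_1}\circ\cdots\circ1_{I_d}$ with $\theta'\ge\theta$ and $s_0/2\le|I_l|\le s_0$, provided that $s_0\to\infty$, $s_0=o(\sqrt p)$, and $\theta^2\log p\to0$.*

*(b) A signal $\lambda'u_1\circ\cdots\circ u_d$ with $\lambda'\ge\lambda_0$ and independent uniformly distributed unit vectors $u_l$, provided that $\lambda_0=o(p^{d/4}/\sqrt{\log p})$.*

For $d=3$, part (b) is the barrier that Zhang and Xia (2018) derived from a hypergraph assumption.

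# 5 Discussion

Under Hypothesis PC, the third modality multiplies the cost of sparse association analysis by its own sparsity level. This holds for every polynomial-time method, so it cannot be avoided by a better initialization or thresholding rule.

Our reduction from ordinary graphs is specific to three-way arrays. The matrix $\Psi$ has $M$ rows of unit length and $N^2$ columns, so a bounded norm requires $M=O(N^2)$. A mode containing $s_0$ clique vertices has at least about $s_0\sqrt N$ indices. Three modes fit as long as $s_0$ is below about $N^{1/6}$, which corresponds to $p^{1/4}$. Four modes do not fit.

Three questions remain open. The first is whether Hypothesis PC alone gives the barrier for sparsity between $p^{1/4}$ and $p^{1/2}$, or for higher orders. The second is whether the planted density $1/2+\theta$ in Theorem 2(b) can be raised to one, as the literal question of Luo and Zhang (2020) requires. The third is whether Theorem 3 holds with constant $\lambda$ and jointly sub-Gaussian data.

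# Supplementary Appendix

## S1 Auxiliary Lemmas

**Lemma 1** (cf. Ma and Wu, 2015). *For large $N$, $P_-$ is a probability measure, and $\mathrm{TV}\{P_+,N(\mu,1)\}\le N^{-4}$.*

**Proof of Lemma 1:** The conditioning removes mass at most $\exp\{-(3\sqrt{\log N}-\mu)^2/2\}\le e^{1/2}N^{-9/2}\le N^{-4}$. For $x\le3\sqrt{\log N}$, we have $\mu x\le1/2$. So the density of $P_+$ relative to $N(0,1)$ is at most $e^{1/2}/(1-N^{-4})\le2$. □

**Lemma 2** (cf. Brennan and Bresler, 2020). *Let $\Psi$ be a fixed matrix with $\|\Psi\|\le2$. If $H\sim N(v,\mathrm{Id})$ and $\xi\sim N(0,\mathrm{Id})$ are independent, then*
$$\tfrac12\Psi H+(\mathrm{Id}-\tfrac14\Psi\Psi^\top)^{1/2}\xi\sim N(\tfrac12\Psi v,\mathrm{Id}).$$

This follows by adding the two covariance matrices.

**Lemma 3** (Matrix Chernoff bound; Tropp, 2012). *Let $S_i$ be independent positive semidefinite $M\times M$ matrices with $\|S_i\|\le R$ and $\sum_i\mathrm E S_i=\mathrm{Id}$. Then, for $u\ge2$,*
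$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge u\Big)\le M\exp\{-(u\log u-u+1)/R\}\le M\exp\{-(u-2)/R\}.$$

The next lemma shows when random signs hide a mean vector. For $z$ uniform on a discrete cube $\{\pm1\}^J$, write $z^F=\prod_{i\in F}z_i$. Let $\|h\|_r$ denote the $L^r$ norm of a function $h(z)$.

**Lemma 4.** *Let $c_\alpha$ be real numbers, and let $F_\alpha$ be nonempty subsets of $J$, not necessarily distinct. Define*
$$\nu(z)=(c_\alpha z^{F_\alpha})_\alpha,\qquad h(z)=\sum_\alpha c_\alpha^2z^{F_\alpha}.$$
*Suppose that either (i) $\|h\|_\infty\le1$, or (ii) all $|F_\alpha|\le3$ and $\|h\|_\infty\|h\|_2^2\le(4e)^{-3}$. If $z_1,\dots,z_L$ are uniform and $\xi$ is standard normal, all independent, then*
$$\mathrm{TV}\Big\{\xi+\sum_{b=1}^L\nu(z_b),\ \xi\Big\}\le3L\|h\|_2 .$$

**Proof of Lemma 4:** Adding an independent vector cannot increase total variation distance. By the triangle inequality, it suffices to treat $L=1$.

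Let $z,z'$ be independent and uniform. Then $\langle\nu(z),\nu(z')\rangle=h(zz')$, and the entrywise product $zz'$ is uniform. Also $\mathrm Eh=0$, since each $F_\alpha$ is nonempty. The chi-square divergence of $\xi+\nu(z)$ from $\xi$ is therefore
$$\chi^2=\mathrm E e^{h}-1=\mathrm E(e^h-1-h)\le\tfrac12\mathrm E\big(h^2e^{|h|}\big).$$
In case (i), this is at most $2\|h\|_2^2$.

In case (ii), we use hypercontractivity: $\|h\|_r\le(r-1)^{3/2}\|h\|_2$ for $r\ge2$ and $h$ of degree at most three (O'Donnell, 2014, Theorem 9.21). Together with $\|h\|_r\le\|h\|_2$ for $r\le2$, it gives, for every integer $j\ge1$,
$$\mathrm E|h|^j\le\|h\|_\infty^{j/3}\,\mathrm E|h|^{2j/3}\le j^j\big(\|h\|_\infty\|h\|_2^2\big)^{j/3}\le\{j/(4e)\}^j .$$
Since $j!\ge(j/e)^j$, we get $\mathrm Ee^{2|h|}\le\sum_{j\ge0}2^{-j}=2$. By the Cauchy–Schwarz inequality and $\|h\|_4^2\le27\|h\|_2^2$, we obtain $\chi^2\le20\|h\|_2^2$.

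In both cases, $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le3\|h\|_2$. □

## S2 Proofs

### S2.1 Proof of Theorem 1

We prove part (a) in Step 1, and part (b) in Steps 2 to 4.

**Step 1: The null hypothesis.** The vectors $x(a)=(x_\alpha(a))_\alpha\in\{\pm1\}^M$, for $a\in A\cup B$, are independent. Because the sets $\alpha$ are distinct, $\mathrm E\{x(a)x(a)^\top\}=\mathrm{Id}$. Define
$$G=\frac1N\sum_{a\in A}x(a)x(a)^\top .$$
By Lemma 3 with $R=M/N$, with probability at least $1-MN^{-3}$,
$$\|G\|\le2+3(M/N)\log N=o(N/\log N). \tag{S1}$$

Let $D_b=\mathrm{diag}\{x(b)\}$. Comparing entries gives
$$\Psi\Psi^\top=\frac1N\sum_{b\in B}D_bGD_b .$$
Condition on a value of $G$ satisfying (S1). The summands $D_bGD_b/N$ are independent and positive semidefinite, with norm $R=\|G\|/N=o(1/\log N)$. Moreover, $\mathrm E(D_bGD_b\mid G)$ is the diagonal part of $G$, which is $\mathrm{Id}$. A second application of Lemma 3 gives
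$$\mathbb P(\|\Psi\|>2\mid G)\le Me^{-2/R}=o(1).$$

Since $(P_++P_-)/2=N(0,1)$, the vector $H$ is standard normal. It is built from edges that do not enter $\Psi$, so it is independent of $\Psi$. Lemma 2 now proves part (a).

**Step 2: The conditional law under the alternative.** Write $K_A=K\cap A$ and $K_B=K\cap B$. Given $K$, the entries of $H$ are independent of each other and of all edges that meet $O$. They have law $P_+$ on $K_A\times K_B$, and $N(0,1)$ elsewhere. By Lemma 1, at a cost of at most $N^{-2}$ in total variation, we may take
$$H\sim N(\mu\,1_{K_A\times K_B},\mathrm{Id}).$$

Set $\epsilon=\mu/(2N)$, so that $\epsilon\le1/N$ and $\theta_0=\epsilon k^2$. Define
$$U_\alpha=\sum_{a\in K_A}x_\alpha(a),\qquad \widetilde T_\alpha=\epsilon\,U_\alpha\sum_{b\in K_B}x_\alpha(b)+\xi^*_\alpha,$$
where $\xi^*$ is standard normal and independent of $K$ and the graph.

Condition on $K$ and the edges that meet $O$. By Lemma 2, the algorithm either returns $\bot$, or returns a vector with the same conditional law as $\widetilde T$. It therefore suffices to prove that $\mathrm{TV}(\widetilde T,T^*)\to0$.

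**Step 3: Entries outside the clique.** Condition on $K$ and the edges between $O$ and $A$, so that every $U_\alpha$ is fixed. For $b\in K_B$, the vectors $z_b=(W_{ib})_{i\in O\setminus K}$ are independent and uniform. Since all edges within $K$ are present,
$$x_\alpha(b)=z_b^{\,\alpha\setminus K}.$$
So the entries of $\widetilde T$ with $\alpha\not\subseteq K$ have the form in Lemma 4, with $L=|K_B|\le3k$ and
$$h(z)=\epsilon^2\sum_{\alpha\not\subseteq K}U_\alpha^2\,z^{\alpha\setminus K}.$$
They are conditionally independent of the entries with $\alpha\subseteq K$.

We next bound $h$ on average over the conditioning. Given $K$, each $U_\alpha$ with $\alpha\not\subseteq K$ is a sum of at most $3k$ independent uniform signs. Thus $\mathrm E(U_\alpha^2\mid K)\le3k$ and $\mathrm E(U_\alpha^4\mid K)\le27k^2$. The first bound gives
$$\mathrm E\|h\|_\infty\le3\epsilon^2kM. \tag{S2}$$

The monomials indexed by $\alpha$ and $\alpha'$ are orthogonal unless $\alpha\setminus K=\alpha'\setminus K$, that is, unless the symmetric difference $\alpha\triangle\alpha'$ lies in $K$. In that case, $U_\alpha=U_{\alpha'}$. Hence
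$$\mathrm E\|h\|_2^2\le27\epsilon^4k^2\sum_{\alpha,\alpha'}\mathbb P(\alpha\triangle\alpha'\subseteq K).$$
For fixed $\alpha$, at most $\binom3jN^j$ triples $\alpha'$ satisfy $|\alpha\triangle\alpha'|=2j$. A fixed set of $2j$ vertices lies in $K$ with probability at most $(k/N)^{2j}$. Since $k^2\le N$, we obtain
$$\mathrm E\|h\|_2^2\le27\epsilon^4k^2M(1+k^2/N)^3\le216\,\epsilon^4k^2M. \tag{S3}$$

By (S2), (S3) and Markov's inequality,
$$\|h\|_\infty\|h\|_2^2=O_P(k^3M^2/N^6)=o_P(1),\qquad L\|h\|_2=O_P(k^2\sqrt M/N^2)=o_P(1).$$
So case (ii) of Lemma 4 applies with probability tending to one. At a cost of $o(1)$ in total variation, we may replace $\widetilde T_\alpha$ by $\xi^*_\alpha$ simultaneously for all $\alpha\not\subseteq K$.

**Step 4: Entries inside the clique.** After this replacement, the vector has, given $K$, a normal law with identity covariance and mean $\epsilon|K_A||K_B|\,1(\alpha\subseteq K)$.

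The hypergeometric counts $|K_A|$ and $|K_B|$ equal $k+O_P(\sqrt k)$. The expected number of triples $\alpha\subseteq K$ is at most $M(k/N)^3$. So the squared distance between this mean and that of $T^*$ is
$$\epsilon^2\big(|K_A||K_B|-k^2\big)^2\,\#\{\alpha:\alpha\subseteq K\}=O_P(k^6M/N^5)=o_P(1).$$
The total variation distance between two normal laws with identity covariance is at most the distance between their means. This completes the proof of Theorem 1. □

### S2.2 Proof of Theorem 2

By (C1) and (C2), we can choose $\kappa\to0$ so slowly that
$$s\,s_{\max}\log^2p=o(\kappa^4p),\qquad\theta\sqrt{\log p}=o(\kappa^2). \tag{S4}$$
Set
$$N=\lfloor(\kappa p/s_{\max})^2\rfloor,\qquad k=\lceil\kappa\sqrt N\rceil,\qquad\rho=k/N,\qquad q_l=\lfloor3s_l/(4\rho)\rfloor .$$
By (S4), $p=o(N)$ and $k\to\infty$. Also $N\le p^2$ and $k=o(\sqrt N)$. Since $\rho\ge\kappa/\sqrt N\ge s_{\max}/p$, we have $q_l\le p$.

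For part (a), choose disjoint sets $O_l\subseteq O$ of sizes $q_l$. Let $\mathcal E$ consist of all triples with one vertex in each $O_l$. Then $M\le s/\rho^3$, so by (S4),
$$\frac{M\log^2N}{N^2}\le\frac{4s\log^2p}{\kappa^3\sqrt N}=\{4+o(1)\}\frac{s\,s_{\max}\log^2p}{\kappa^4p}\to0 .$$
Theorem 1 applies. The array $T^*$ is a $q_1\times q_2\times q_3$ Gaussian tensor with mean $\theta_01_{I_1}\circ1_{I_2}\circ1_{I_3}$, where $I_l=K\cap O_l$. Each $|I_l|$ has mean $3s_l/4+O(1)$ and variance at most $s_l$. Hence $I\in\mathcal I$ with probability tending to one.

By (S4), $c=\theta/\theta_0\le1$ for large $p$. Multiply the output by $c$, and add independent $N(0,1-c^2)$ noise to each entry. Then extend the array to side $p$ with independent standard normal entries. These operations send a standard normal array to the null of (2), and send $T^*$ to its alternative.

Suppose a polynomial-time test for (2) had risk bounded away from one along a subsequence. Pass to a further subsequence on which $N$ is strictly increasing. Run the reduction, and declare a clique if it returns $\bot$ or if the test rejects. By Theorem 1, the risk of this clique test is also bounded away from one. This contradicts Hypothesis PC.

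For part (b), let $\mathcal E$ consist of all three-element subsets of $O_1$. The same bound on $M$ holds. Lower the signal to the value $\theta'$ defined by $\mathbb P\{N(\theta',1)>0\}=1/2+\theta$, which is possible since $\theta'=O(\theta)$. Include the hyperedge $\alpha$ when its entry is positive, and extend to $p$ vertices using fair coins. The argument then concludes as in part (a).

For the third remark after the theorem, take $\kappa=p^{-\eta/5}$. Then (S4) holds, and $k=O(N^{1/2-\eta/10})$. □

### S2.3 Proof of Theorem 3

We first prove part (a). Write $t_l=|I_l|$. For a standard normal $\xi_1$, let
$$\phi(x)=\mathrm E\,\mathrm{sign}(x+\xi_1)=\sqrt{2/\pi}\,x+O(|x|^3).$$
The function $\phi$ is odd and $|\phi(x)|\le|x|$. In particular, $Y$ is centered.

The entry $\mathrm E(X_iY_j\mid Z)$ vanishes unless $(i,j)\in I_1\times I_2$. By exchangeability, it takes a common value on that block, and this value depends only on $\gamma_3^\top Z$. So (1) holds. In the same way, $\Delta=\lambda\,\gamma_1\circ\gamma_2\circ\gamma_3$.

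Let $V=(\gamma_1^\top X)(\gamma_3^\top Z)$, so that $\mathrm EV^2=1$ and $\mathrm EV^4\le9$. Then
$$\lambda=\sqrt{t_2}\,\mathrm E\big\{V\phi(\beta\sqrt{t_1t_3}\,V)\big\}=\sqrt{2/\pi}\,\beta\sqrt{t_1t_2t_3}\,\{1+O(\beta^2t_1t_3)\}.$$
Since $\beta s\to0$ by (C2) and (C3), this gives the formula for $n\lambda^2$.

Next, let $\bar Y=\mathrm E(Y\mid X,Z)$. Applying Hoeffding's lemma first conditionally on $(X,Z)$, and then to $(X,Z)$, shows that $(X,Y-\bar Y,Z)$ is sub-Gaussian with parameter one. The vector $\bar Y$ is centered, with $\|\bar Y\|\le\beta s=o(1)$. Sub-Gaussian parameters are subadditive, which proves part (a).

We now prove part (b). Let $m=\min\{p,\lfloor\sqrt n/\log n\rfloor\}$. Then $\log m\asymp\log p$, and Theorem 2 applies to a tensor $T$ of side $m$ and signal $\sqrt2\theta$. Draw a fresh standard normal tensor $\Xi'$, and set
$$T'=(T+\Xi')/\sqrt2,\qquad T''=(T-\Xi')/\sqrt2 .$$
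These are independent instances of (2) with signal $\theta$ and the same supports.

We turn $T'$ into a sample. Draw independent uniform vectors $X^{(r)},Z^{(r)}\in\{\pm1\}^m$, for $r=1,\dots,n$. Let $\Psi$ be the $n\times m^2$ matrix with rows $(X^{(r)}\otimes Z^{(r)})^\top/\sqrt n$. Lemma 3, applied to $\Psi^\top\Psi$ with $R=m^2/n\le1/\log^2n$, shows that $\|\Psi\|\le2$ with probability tending to one.

On this event, apply Lemma 2 independently to each slice $T'_{\cdot j\cdot}$. Given the design, this produces independent normal variables with unit variance and means
$$\beta\,1(j\in I_2)\Big(\sum_{i\in I_1}X_i^{(r)}\Big)\Big(\sum_{i\in I_3}Z_i^{(r)}\Big).$$
Let $Y_j^{(r)}$ be their signs, and extend all vectors to dimension $p$ with independent uniform signs. Under the alternative, the resulting sample is within $o(1)$ of $\mathbb P_I$ in total variation.

Compute $\widehat\gamma_l$ from this sample, and contract $T''$ in mode $l$ with its first $m$ coordinates. Reject the null if some entry of the resulting matrix exceeds $3\sqrt{\log m}$ in absolute value. Given $\widehat\gamma_l$, the entries are normal with variance at most one. So the type I error is at most $2m^2m^{-9/2}\to0$.

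If $|\widehat\gamma_l^\top\gamma_l|\ge c$, some entry has absolute mean at least $c\theta\sqrt{s_l/2}$. By (C3), this is of larger order than $\sqrt{\log m}$, so the test rejects with conditional probability tending to one. Its risk is therefore at most
$$1-\min_{I\in\mathcal I}\mathbb P_I(|\widehat\gamma_l^\top\gamma_l|\ge c)+o(1).$$
By Theorem 2, the minimum must tend to zero. □

### S2.4 Proof of Proposition 1

Choose $\kappa\to0$ so slowly that $N=\lfloor\kappa^2s\rfloor$ satisfies $n+s^{5/6}=o(N)$. Set $k=\lceil4CN/\sqrt s\rceil$ and $\rho=k/N$. Then $k=o(\sqrt N)$ and $s_1=o(k)$.

Take disjoint sets $O_1,O_2,O_3\subseteq O$, each of size $\lfloor3s_1/(4\rho)\rfloor=O(s^{5/6})$. As before, the sets $I_l=K\cap O_l$ form an element of $\mathcal I$ with probability tending to one.

For each of $n$ vertices $a\in A$, draw fresh uniform signs $\sigma,\sigma'$, and form the observation
$$X=\sigma\,(W_{ia})_{i\in O_1},\qquad Y=\sigma'(W_{ia})_{i\in O_2},\qquad Z=\sigma\sigma'(W_{ia})_{i\in O_3}.$$
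Extend these vectors to dimension $p$ with uniform signs. Under the null, the observations are independent and uniform.

Under the alternative, condition on $I$. The $n$ indicators $1(a\in K)$ are draws without replacement from a two-color urn of at least $2N$ balls. They are within $O(n/N)$ in total variation of independent Bernoulli variables (Diaconis and Freedman, 1980), whose mean is $\rho'=\{1+o(1)\}\rho$.

In the resulting independent model, an observation is uniform with probability $1-\rho'$. Otherwise, its coordinates on $I_1,I_2,I_3$ equal $\sigma,\sigma',\sigma\sigma'$, respectively. So $\mathrm E(XY^\top\mid Z)$ equals $1_{I_1}1_{I_2}^\top$ times a function of $1_{I_3}^\top Z$, and
$$\lambda=\rho'\sqrt{|I_1||I_2||I_3|}\ge\{1-o(1)\}\,4C/\sqrt8\ge C .$$
A test with risk bounded away from one would contradict Hypothesis PC. □

### S2.5 Proof of Theorem 4

We first prove part (a). Choose $\kappa\to0$ so slowly that $s_0\le\kappa\sqrt p$ and $\theta\sqrt{\log p}=o(\kappa^2)$.

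Take a bipartite graph with one side $A$ of size $N=p^{3d}$, and another side split into $d+1$ groups of size $p$. The planted subgraph has $k=\lceil\kappa\sqrt N\rceil$ vertices in $A$, and $(d+1)k'$ vertices on the other side, where $k'=\lceil\kappa\sqrt p\rceil$. Let $K$ denote its vertex set.

From each of the first $d$ groups, select a set $O_l$ of $\lfloor3s_0p/(4k')\rfloor\le p$ vertices. Let $t$ be the number of planted vertices in the last group. With probability tending to one, $t\ge k'/2$ and $s_0/2\le|K\cap O_l|\le s_0$ for all $l$.

Apply Step 1 of Algorithm 1 to the edges between $A$ and the last group. Let $\bar H_a$ be the sum of the variables at vertex $a$, divided by $\sqrt p$. Under the null, $\bar H$ is standard normal. Under the alternative, given $K$, it is within $o(1)$ of $N(\mu tp^{-1/2}1_{K\cap A},\mathrm{Id})$.

Let $\alpha$ range over the $M\le p^d$ sets with one vertex in each $O_l$, and define $\Psi_{\alpha,a}=x_\alpha(a)/\sqrt N$. Under the null, Lemma 3 with $R=M/N$ gives $\|\Psi\|\le2$ with probability tending to one. If this bound fails, declare a planted subgraph. Otherwise, apply Lemma 2 to $\bar H$.

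Under the null, the output is standard normal. Under the alternative, its conditional mean is
$$\epsilon\sum_{a\in K\cap A}x_\alpha(a),\qquad\epsilon=\frac{\mu t}{2\sqrt{pN}}\le N^{-1/2}.$$
For $\alpha\subseteq K$, this equals $\theta'=\epsilon k\ge\mu\kappa^2/4\ge\theta$.

The other entries have the form in Lemma 4, with $L=k$ and $\|h\|_2\le\|h\|_\infty\le M/N\le1$. By case (i), they can be replaced by pure noise at a total variation cost of at most $3kM/N\le3p^{-d/2}$. Extend the array to side $p$ with standard normal entries. Arguing as in Step 2 of the proof of Theorem 1, a test for the signal in (a) gives a test for the bipartite problem whose risk is larger by only $o(1)$. This proves part (a).

For part (b), the assumption on $\lambda_0$ lets us choose $s_0$ and $\theta$ as in part (a), with $\theta(s_0/2)^{d/2}\ge\lambda_0$. Rotate each mode by an independent uniformly distributed orthogonal matrix. The noise remains standard normal and is independent of the rotations. The signal becomes $\lambda'u_1\circ\cdots\circ u_d$, with $\lambda'\ge\lambda_0$ and independent uniform $u_l$. So part (b) follows from part (a). □
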